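\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\SRW}{\mathrm{SRW}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\sn}{\mathfrak{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hX}{\hat X}
\newcommand{\hpi}{\hat\pi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lt}[1]{\lVert #1\rVert_{L^2}}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}

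\title{Dimension-free regimes for unadjusted Langevin:\\ A short proof by time reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Pedrotti and Whalley showed that, for ridge-separable potentials with $N$ data points in dimension $d$, the complexity of the Unadjusted Langevin Algorithm in subspace robust Wasserstein distance has a bell-shaped profile in $N$. We give a simpler proof of their theorem in all three regimes, with the same hypotheses, rates and probabilities. The proof does not involve the Langevin diffusion, and each bias bound comes from a single step of the stationary chain. The main observation is that a step forward in time and a step backward in time have almost the same law, which determines the score of the biased limit. The external inputs are the classical functional inequalities for strongly log-concave measures and the textbook bound on sample covariance matrices.
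\end{abstract}

\section{Introduction}

The posterior of a generalized linear model with a Gaussian prior is a measure $\pi\propto e^{-V}$ on $\R^d$ with a \emph{ridge-separable potential}
\begin{equation}\label{eq:ridge}
V(x)=\frac\lambda2|x|^2+\sum_{i=1}^N u_i(\ip{a_i}{x}).
\end{equation}
Here $\lambda>0$, the vectors $a_i\in\R^d$ are the data, and the $u_i\colon\R\to\R$ are losses. A common way to sample from $\pi$ approximately is the \emph{Unadjusted Langevin Algorithm}
\begin{equation}\label{eq:ULA}\tag{ULA}
\hX_0\sim\mu,\qquad \hX_{k+1}=\Phi(\hX_k)+\sqrt{2h}\,\xi_{k+1},\qquad \Phi(x)\coloneqq x-h\nabla V(x),
\end{equation}
where the $\xi_k$ are independent standard Gaussian vectors and $\mu$ has a finite second moment. The law $\mu_k$ of $\hX_k$ converges to a measure $\hpi$ that differs from $\pi$. The size of this bias dictates the step-size $h$, and with it the number of iterations.

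\paragraph{Wasserstein guarantees}
The usual setting for quantitative results is the following.

\begin{assumption}\label{ass:convex}
We have $V\in C^2(\R^d)$ and $\alpha I\preceq\nabla^2V\preceq\beta I$, where $0<\alpha\le\beta$. We set $\kappa\coloneqq\beta/\alpha$.
\end{assumption}

For $h\le1/\beta$ the map $\Phi$ is then $(1-\alpha h)$-Lipschitz, so \eqref{eq:ULA} contracts every Wasserstein distance $W_p$ by this factor. In particular it has a unique stationary law $\hpi$, all of whose moments are finite. Pedrotti and Whalley proved the next bound, with the constant $6$ in place of $3$.

\begin{proposition}[cf.\ \cite{PW26}]\label{prop:w2}
Under Assumption \ref{ass:convex}, $\sqrt\alpha\,W_2(\pi,\hpi)\le3h\beta\sqrt d$ for all $h\le1/\beta$.
\end{proposition}

\paragraph{The bell-shaped mixing profile}
The factor $\sqrt d$ is needed even for Gaussian targets. Chen, Pedrotti and Whalley \cite{CPW26} found that it can disappear in the \emph{subspace robust Wasserstein distance} of \cite{PC19},
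\[
\SRW(\mu,\nu)\coloneqq\inf_{X\sim\mu,\,Y\sim\nu}\ \sup_{|\theta|=1}\Lt{\ip{\theta}{X-Y}}.
\]
This distance is at most $W_2$ and at least the distance between the means. It obeys the triangle inequality, by gluing couplings. Their main theorem reads informally as follows.

\begin{theorem}[Informal, \cite{CPW26}]\label{thm:main}
Let $V$ be as in \eqref{eq:ridge}, with i.i.d.\ sub-Gaussian data, smooth strongly convex losses and $\lambda\asymp\E|a_1|^2$. With high probability and up to logarithmic factors, \eqref{eq:ULA} reaches accuracy $\eps$ in the metric $\sqrt\alpha\,\SRW$ within
\begin{enumerate}
\item $O(\sqrt N/\eps)$ iterations if $N<d$;
\item $O(1/\eps)$ iterations if $N\gtrsim d^2$.
\end{enumerate}
For $N\asymp d$, the number of iterations can be of order $\sqrt d/\eps$.
\end{theorem}

The precise version consists of \cite[Theorems 3, 4 and 6]{CPW26}, and the proof given there is the only one we know of. Its core is a bias bound for perturbations of Gaussian measures \cite[Theorem 2]{CPW26}. To obtain it, the algorithm is coupled with the Langevin diffusion for all times, and the error is split into a linear part and a remainder. The linear part is estimated through matrix series and the sub-Gaussianity of the score, and the remainder through It\^o's formula and a recursion with three error terms. In addition, the case of large $N$ uses generic chaining and Chevet's inequality, and the lower bound uses the implicit function theorem and a bias expansion from \cite{CCNW26}. The case of small $N$ quotes Proposition \ref{prop:w2}, whose proof in \cite{PW26} relies on spectral calculus for the Langevin generator and a regularization argument.

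\subsection{Our contributions}

We prove the precise version of Theorem \ref{thm:main} (Theorems \ref{thm:large}, \ref{thm:prop} and \ref{thm:small} below) without any of these tools. We also recover \cite[Theorem 2]{CPW26}, with the same dependence on all parameters, and we include a short proof of Proposition \ref{prop:w2}.

\paragraph{Overview of proof techniques}
Up to a telescoping term, the defect in detailed balance for \eqref{eq:ULA} is the error of the trapezoidal rule for $\nabla V$. Talagrand's inequality turns this into a coupling under which the previous and the next state of the stationary chain nearly coincide. The score $\nabla\log\hpi$ is an average over the previous state. Replacing that state by the next one, whose conditional law is explicit, shows that $\nabla\log\hpi\approx-\nabla V_h$, where
\[
V_h\coloneqq V-\frac h4|\nabla V|^2 .
\]
One change of variables then gives a coupling of $\pi$ and $\hpi$ with $\hX\approx X+hS\nabla V(X)$, for a constant matrix $S$. This expansion yields both the upper bound for large $N$ and the lower bound for $N=d$. For small $N$ we use Proposition \ref{prop:w2}, which we obtain by comparing one step of \eqref{eq:ULA} with one step of the proximal sampler.

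\paragraph{Related work}
The reduction of Theorem \ref{thm:main} to bias bounds follows \cite{CPW26}. In particular we take from there the parameter $\sn$ below, the splitting along the span of the data, and the idea of a counterexample built from coordinate vectors and a sinusoidal potential. The formula for the entropy production of \eqref{eq:ULA} as a mean trapezoidal error is due to Katsoulakis, Pantazis and Rey-Bellet \cite{KPR14}. They use it to measure irreversibility, assuming a bounded fifth derivative and without tracking the dimension. That antisymmetry makes the mean of such an error quadratically small is familiar from Hamiltonian Monte Carlo \cite{BPRSS13}, and \cite{RCS24} relates the energy error to the bias. Correcting an invariant measure by a map close to the identity is the idea behind postprocessed integrators \cite{LM13,Vil15}. A different argument at stationarity, based on the Poisson equation, appears in \cite{XZ26}. Finally, our proof of Proposition \ref{prop:w2} keeps the idea of a corrector from \cite{PW26}; passing to the proximal sampler of \cite{LST21} makes the corrector explicit.

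\paragraph{Paper organization}
Section \ref{sec:gauss} proves the expansion of $\hpi$, and Section \ref{sec:ridge} treats the three regimes. Appendix \ref{app:cubes} contains a concentration estimate, and Appendix \ref{app:omitted} a moment computation and the proof of Proposition \ref{prop:w2}.

\section{The bias for Gaussian perturbations}\label{sec:gauss}

The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, and we identify measures with their densities. We use two classical facts. First, let $\rho\propto e^{-W}$ with $W\in C^2(\R^d)$ and $\nabla^2W\succeq aI$, $a>0$. The Talagrand and logarithmic Sobolev inequalities \cite{Tal96,OV00,BGL14} state that, for every positive $C^1$ probability density $\nu$,
\begin{equation}\label{eq:T2}
\frac a2\,W_2^2(\nu,\rho)\le\KL(\nu\,|\,\rho)\le\frac1{2a}\int\Big|\nabla\log\frac\nu\rho\Big|^2d\nu ,
\end{equation}
and the Poincar\'e inequality gives $\mathrm{Cov}(\rho)\preceq I/a$. Second, Assumption \ref{ass:convex} implies
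\begin{equation}\label{eq:coco}
\ip{x-y}{\nabla V(x)-\nabla V(y)}\ge\max\big\{\alpha|x-y|^2,\ \beta^{-1}|\nabla V(x)-\nabla V(y)|^2\big\}.
\end{equation}

The distance of $\pi$ from a Gaussian measure is measured by the third derivative of $V$.

\begin{assumption}\label{ass:third}
We have $V\in C^3(\R^d)$ and $|\nabla^3V(x)[v_1,v_2,v_3]|\le M$ for all $x$ and all unit vectors $v_1,v_2,v_3$. We set $\sn\coloneqq M/\alpha^{3/2}$.
\end{assumption}

\begin{theorem}\label{thm:gauss}
Let Assumptions \ref{ass:convex} and \ref{ass:third} hold and let $h\le1/\beta$. There are a deterministic symmetric matrix $S$ with $\frac14I\preceq S\preceq\frac12I$ and a coupling $(X,\hX)$ of $(\pi,\hpi)$ such that
\begin{equation}\label{eq:expansion}
\hX=X+hS\nabla V(X)+R,\qquad \Lt{R}\lesssim h\sqrt\beta\,\sn d .
\end{equation}
Consequently, if $m$ and $\hat m$ denote the means of $\pi$ and $\hpi$,
\begin{equation}\label{eq:three}
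\SRW(\pi,\hpi)\lesssim h\sqrt\beta\,(1+\sn d),\qquad
|m-\hat m|\lesssim h\sqrt\beta\,\sn d,\qquad
W_2(\pi,\hpi)\lesssim h\sqrt\beta\,(\sqrt d+\sn d).
\end{equation}
\end{theorem}

The bounds \eqref{eq:three} are those of \cite[Theorem 2]{CPW26}. The main step of the proof is the following lemma.

\begin{lemma}[Score of the biased limit]\label{lem:score}
In the setting of Theorem \ref{thm:gauss}, start \eqref{eq:ULA} from $\hpi$ and let $D\coloneqq\lVert\hX_1-\hX_0\rVert_{L^4}^2$. Then
\[
\lVert\nabla\log\hpi+\nabla V_h\rVert_{L^2(\hpi)}\le MD/2 .
\]
\end{lemma}

\begin{proof}
Let $p(x,y)\propto\exp(-|y-\Phi(x)|^2/4h)$ be the transition density. The density $\hpi(y)=\int\hpi(x)p(x,y)\,dx$ is smooth, positive and bounded, and by Jensen's inequality $-\log\hpi$ grows at most quadratically. Hence $F\coloneqq\log\hpi+V_h$ is $\hpi$-integrable. Two consecutive states have density $j(x,y)=\hpi(x)p(x,y)$, and expanding the squares gives
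\begin{equation}\label{eq:balance}
\log\frac{j(x,y)}{j(y,x)}=F(x)-F(y)+T(x,y),
\end{equation}
where
\[
T(x,y)\coloneqq V(y)-V(x)-\tfrac12\ip{y-x}{\nabla V(x)+\nabla V(y)}.
\]
The trapezoidal error $T$ is antisymmetric, and by Taylor's formula
\begin{equation}\label{eq:gradT}
|\nabla_yT(x,y)|=\tfrac12\big|\nabla V(y)-\nabla V(x)-\nabla^2V(y)(y-x)\big|\le\tfrac M4|y-x|^2 .
\end{equation}

Let $Y\sim\hpi$, and let $Y^-$ and $Y^+$ be a previous and a next state: both $(Y^-,Y)$ and $(Y,Y^+)$ have density $j$. Given $Y$, we couple $Y^-$ and $Y^+$ optimally for $W_2$, and we put $w\coloneqq\Lt{Y^+-Y^-}$. The conditional law of $Y^+$ is Gaussian with covariance $2hI$. So the first inequality in \eqref{eq:T2}, applied conditionally on $Y$, and \eqref{eq:balance} give
\[
w^2\le4h\,\E\log\frac{j(Y^-,Y)}{j(Y,Y^-)}=4h\,\E\,T(Y^-,Y)=2h\,\E\big[T(Y,Y^+)-T(Y,Y^-)\big].
\]
The last equality holds because $\E\,T(Y^-,Y)$ equals both $\E\,T(Y,Y^+)$ and $-\E\,T(Y,Y^-)$. We integrate \eqref{eq:gradT} along the segment from $Y^-$ to $Y^+$, and use the convexity of $|\cdot|^2$ and the Cauchy--Schwarz inequality:
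\[
w^2\le\frac{hM}4\,\E\Big[\big(|Y^+-Y|^2+|Y^--Y|^2\big)\,|Y^+-Y^-|\Big]\le\frac{hMD}2\,w .
\]
Thus $w\le hMD/2$.

It remains to average $\Phi$ over each of the two neighbours of $Y$. Differentiating the identity $\hpi(y)=\int\hpi(x)p(x,y)\,dx$ gives Tweedie's formula
\[
\E[\Phi(Y^-)\mid Y]=Y+2h\nabla\log\hpi(Y).
\]
On the other hand, $\E[Y^+-Y\mid Y]=-h\nabla V(Y)$, so a first-order expansion of $\nabla V(Y^+)$ around $Y$ gives
\[
\E[\Phi(Y^+)\mid Y]=Y-2h\nabla V(Y)+h^2\nabla^2V(Y)\nabla V(Y)+e=Y-2h\nabla V_h(Y)+e,
\]
with $\Lt{e}\le hMD/2$. Subtract the two identities. Since $\Phi$ is $1$-Lipschitz, we obtain
\[
2h\lVert\nabla\log\hpi+\nabla V_h\rVert_{L^2(\hpi)}\le w+\Lt e\le hMD. \qedhere
\]
\end{proof}

We also need two moment bounds. They express the stationarity of the second and fourth moments, and are checked in Appendix \ref{app:omitted}.

\begin{lemma}\label{lem:moments}
Let Assumption \ref{ass:convex} hold, let $h\le1/\beta$, and let $x^*$ be the minimizer of $V$. For $\hX\sim\hpi$,
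\[
\E|\nabla V(\hX)|^2\le2\beta d,\qquad \E\big[|\hX-x^*|^2\,|\nabla V(\hX)|^2\big]\le24\kappa d^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Translate so that $x^*=0$. Then $h|\nabla V(x)|\le|x|$, and therefore
$|\hX_1-\hX_0|^2\le2h|\hX_0||\nabla V(\hX_0)|+4h|\xi_1|^2$.
Lemma \ref{lem:moments} gives $D\lesssim hd\sqrt\kappa$. With $r(x)\coloneqq hM|x||\nabla V(x)|$, the two lemmas yield
\begin{equation}\label{eq:errors}
\lVert\nabla\log\hpi+\nabla V_h\rVert_{L^2(\hpi)}+\lVert r\rVert_{L^2(\hpi)}\lesssim hMd\sqrt\kappa .
\end{equation}

We now choose a map $\Psi$ with $V\circ\Psi\approx V_h$, designed to be exact for quadratic $V$. Set
\[
A\coloneqq\nabla^2V(0),\qquad B\coloneqq\big(I-\tfrac h2A\big)^{1/2},\qquad S\coloneqq\tfrac12(B+B^2)^{-1},\qquad \Psi(x)\coloneqq x-hSB\,\nabla V(x).
\]
These matrices commute, and $\frac12I\preceq B^2\preceq B\preceq I$. Hence $\frac14I\preceq S\preceq\frac12I$, and
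\[
I-hASB=I-(I-B^2)(I+B)^{-1}=B .
\]
Since $\Psi-\mathrm{id}$ is $\frac12$-Lipschitz, $\Psi$ is a $C^2$ diffeomorphism of $\R^d$. Its Jacobian $J=I-hSB\,\nabla^2V$ has $\op J,\op{J^{-1}}\le2$, and for each unit vector $v$
\begin{equation}\label{eq:logdet}
|\partial_v\log\det J|=h\,\big|\Tr\big(J^{-1}SB\,\partial_v\nabla^2V\big)\big|\le hMd .
\end{equation}
On the segment from $x$ to $\Psi(x)$ we have $\nabla^2V=A+O(M|x|)$. It follows that $J(x)^\top=B+O(hM|x|)$ and
\begin{equation}\label{eq:gradPsi}
(\nabla V)\circ\Psi=B\nabla V+O(r).
\end{equation}
Consequently
\begin{equation}\label{eq:VPsi}
\nabla(V\circ\Psi)=J^\top\big((\nabla V)\circ\Psi\big)=B^2\nabla V+O(r)=\nabla V_h+O(r).
\end{equation}

Let $\nu$ be the image of $\hpi$ under $\Psi$, and let $f\coloneqq\log(\nu/\pi)$. By the change of variables formula, $f\circ\Psi=\log\hpi+V\circ\Psi-\log\det J$ up to a constant. Differentiating and using \eqref{eq:logdet} and \eqref{eq:VPsi}, we get
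\[
|\nabla f|\circ\Psi\le2|\nabla(f\circ\Psi)|\lesssim|\nabla\log\hpi+\nabla V_h|+r+hMd .
\]
By \eqref{eq:T2} and \eqref{eq:errors}, there is thus a coupling $(X,\hX)$ of $(\pi,\hpi)$ with
\[
\Lt{\Psi(\hX)-X}=W_2(\nu,\pi)\le\frac1\alpha\lVert\nabla f\rVert_{L^2(\nu)}\lesssim\frac{hMd\sqrt\kappa}\alpha=h\sqrt\beta\,\sn d .
\]
Finally, \eqref{eq:gradPsi} and $h\beta\le1$ give
\[
\hX=\Psi(\hX)+hSB\,\nabla V(\hX)=X+hS\nabla V(X)+O\big(|\Psi(\hX)-X|+h\,r(\hX)\big).
\]
In view of \eqref{eq:errors} and $h\le1/\alpha$, this is \eqref{eq:expansion}. Integration by parts shows that $\nabla V(X)$ is centered, with covariance $\E\nabla^2V(X)\preceq\beta I$. The three bounds in \eqref{eq:three} follow.
\end{proof}

\section{The three regimes for ridge-separable models}\label{sec:ridge}

In this section $V$ is given by \eqref{eq:ridge}, under the hypotheses of \cite{CPW26}. We write $\lVert Z\rVert_{\psi_2}\coloneqq\inf\{t>0:\E e^{Z^2/t^2}\le2\}$.

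\begin{assumption}\label{ass:ridge}
\begin{enumerate}
\item Each $u_i$ is of class $C^3$, with $0\le\bar\alpha\le u_i''\le\bar\beta$ and $|u_i'''|\le\bar M$.
\item The $a_i$ are i.i.d.\ and centered, with covariance $\Sigma\succ0$ of condition number $\kappa_\Sigma$. For some $K\ge1$ and all $\theta\in\R^d$, $\lVert\ip{a_i}\theta\rVert_{\psi_2}\le K\ip\theta{\Sigma\theta}^{1/2}$.
\end{enumerate}
\end{assumption}

With $G\coloneqq\sum_ia_ia_i^\top$ we have
\begin{equation}\label{eq:hessian}
\lambda I+\bar\alpha G\preceq\nabla^2V\preceq\lambda I+\bar\beta G .
\end{equation}
The standard bound for sample covariance matrices \cite[Theorem 4.6.1]{Ver18}, applied to the isotropic vectors $\Sigma^{-1/2}a_i$, states that with probability at least $1-2e^{-d}$
\begin{equation}\label{eq:cov}
\op{\Sigma^{-1/2}G\,\Sigma^{-1/2}-NI}\lesssim K^2\big(\sqrt{Nd}+d\big).
\end{equation}

Both upper bounds pass from the bias to the complexity in the same way. Suppose that Assumption \ref{ass:convex} holds and that, for some $\Gamma\ge1$,
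\begin{equation}\label{eq:bias}
\sqrt\alpha\,\SRW(\pi,\hpi)\le\Gamma h\beta\qquad\text{for all }h\le1/\beta .
\end{equation}
Given $0<\eps<1$, take $h=\eps/(2\Gamma\beta)$ and put $t\coloneqq\sqrt\alpha\,W_2(\mu,\hpi)/\eps$. The triangle inequality and the contraction in $W_2$ give $\sqrt\alpha\,\SRW(\mu_k,\pi)\le e^{-\alpha hk}t\eps+\eps/2$. Since $t/(1+t)^2\le1/2$, we conclude that
\begin{equation}\label{eq:complexity}
\sqrt\alpha\,\SRW(\mu_k,\pi)\le\eps\qquad\text{for all }k\ge\frac{4\kappa\Gamma}\eps\log\Big(1+\frac{\sqrt\alpha\,W_2(\mu,\hpi)}\eps\Big).
\end{equation}

\subsection{Asymptotic regime: $N\gg d$}

\begin{theorem}[{\cite[Theorem 3]{CPW26}}]\label{thm:large}
Let Assumption \ref{ass:ridge} hold with $\bar\alpha>0$, and let $\alpha$ be the largest constant with $\nabla^2V\succeq\alpha I$. Suppose that $N\ge C\max\{K^4d,d^{3/2}\}$, where $C$ is a large absolute constant. Then, with probability at least $1-4e^{-d}$, for each $0<\eps<1$ there is a step-size $h$ such that $\sqrt\alpha\,\SRW(\mu_k,\pi)\le\eps$ whenever
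\[
k\ge\frac{\tilde C}\eps\Big(1+\frac d{\sqrt N}\Big)\log\Big(1+\frac{\sqrt\alpha\,W_2(\mu,\hpi)}\eps\Big).
\]
The constant $\tilde C$ depends only on $K,\kappa_\Sigma,\bar\alpha,\bar\beta,\bar M$.
\end{theorem}

To apply Theorem \ref{thm:gauss} we must bound $\nabla^3V$. A truncation and a union bound suffice; see Appendix \ref{app:cubes}.

\begin{lemma}\label{lem:cubes}
Let Assumption \ref{ass:ridge} hold and let $N\ge d^{3/2}$. With probability at least $1-2e^{-d}$,
\[
\sup_{|\theta|=1}\sum_{i=1}^N|\ip{a_i}\theta|^3\le120K^3\op\Sigma^{3/2}N .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:large}]
Work on the event where \eqref{eq:cov} and the bound of Lemma \ref{lem:cubes} both hold. As $N\ge CK^4d$, we have $\frac N2\Sigma\preceq G\preceq\frac{3N}2\Sigma$. By \eqref{eq:hessian}, $\alpha\ge\lambda+\bar\alpha N\op\Sigma/(2\kappa_\Sigma)$, and we may take $\beta=\lambda+\frac32\bar\beta N\op\Sigma$. Since $\nabla^3V(x)=\sum_iu_i'''(\ip{a_i}x)\,a_i^{\otimes3}$, H\"older's inequality allows $M=120\bar MK^3\op\Sigma^{3/2}N$. Therefore
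\[
\kappa\le\frac{3\kappa_\Sigma\bar\beta}{\bar\alpha},\qquad \sn\lesssim\frac{\bar MK^3\kappa_\Sigma^{3/2}}{\bar\alpha^{3/2}\sqrt N}.
\]
Theorem \ref{thm:gauss} gives \eqref{eq:bias} with $\Gamma\lesssim1+\sn d$, and \eqref{eq:complexity} completes the proof.
\end{proof}

\subsection{Proportional regime: $N\asymp d$}

\begin{theorem}[{\cite[Theorem 4]{CPW26}}]\label{thm:prop}
There is an absolute constant $c>0$ with the following property. For all large $N=d$, there are losses $u_i$ and a data distribution on the unit sphere satisfying Assumption \ref{ass:ridge} such that, for $\lambda=\frac14$ and with probability at least $c$:
\begin{enumerate}
\item for all $0<h<c$, every stationary law $\hpi$ of \eqref{eq:ULA} satisfies $\SRW(\pi,\hpi)\ge c\sqrt d\,h$;
\item there is an initial law $\mu$ with $W_2(\mu,\pi)=1$ such that $\SRW(\mu_k,\pi)\ge(1-h/4)^k$ for all $k$ and all $0<h<c$.
\end{enumerate}
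\end{theorem}

\begin{remark}
By the first item, a bias of at most $\eps\le\frac12$ requires $h\lesssim\eps/\sqrt d$. By the second, accuracy $\eps$ then requires $k\ge2/h\gtrsim\sqrt d/\eps$. This is the meaning of the last assertion of Theorem \ref{thm:main}. As in \cite{CPW26}, the parameters $\bar\alpha,\bar\beta,\bar M,\kappa_\Sigma$ of the example are of order one, while $K$ grows with $d$.
\end{remark}

The example is a product of one-dimensional measures, whose bias in the mean can be read off from \eqref{eq:expansion}.

\begin{lemma}\label{lem:oned}
There is $\delta\in(0,\frac12]$ such that, for the potential $U(x)=\frac12x^2+\delta\sin x$ on $\R$, we have $\hat m-m\ge\delta h/10$ for all $0<h\le\delta$.
\end{lemma}

\begin{proof}
Theorem \ref{thm:gauss} applies with $\alpha=\frac12$, $\beta=\frac32$ and $M=\delta$. It gives $\hX=X+hSU'(X)+R$ with $\frac14\le S\le\frac12$ and $\Lt R\lesssim h\delta$. The function $U'(x)=x+\delta\cos x$ has mean zero under $\pi$, by integration by parts, and under $\hpi$, by stationarity. Hence
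\[
\hat m-m=\delta\,\E[\cos X-\cos\hX]
=\delta\big(hS\,\E[U'(X)\sin X]+O(h^2+h\delta)\big)
=\delta h\big(S\,\E\cos X+O(\delta)\big),
\]
where the last step is another integration by parts. As $\delta\to0$ we have $\E\cos X\to e^{-1/2}>\frac12$, so every small enough $\delta$ works.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prop}]
Let $u_i(t)=U(t)-t^2/8$, and let the $a_i$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$. Assumption \ref{ass:ridge} holds with $\bar\alpha=\frac14$, $\bar\beta=\frac54$, $\bar M=\delta$ and $\Sigma=I/d$. The potential $V$ is a sum of functions of one coordinate, so each coordinate of \eqref{eq:ULA} performs its own one-dimensional ULA.

Let $\mathcal J$ be the set of indices $j$ such that exactly one data point equals $e_j$ and none equals $-e_j$. Then $\E|\mathcal J|=\frac d2(1-\frac1d)^{d-1}\ge\frac d6$. Since $|\mathcal J|\le d$, it follows that $\Prob(|\mathcal J|\ge d/12)\ge1/12$. The probability that the data meet every coordinate axis is $d!/d^d$, which tends to zero. So for large $d$, with probability at least $1/24$, we have $|\mathcal J|\ge d/12$ and some axis $\R e_\ell$ contains no data point.

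Each coordinate in $\mathcal J$ has potential $U$. Testing against $\theta=|\mathcal J|^{-1/2}\sum_{j\in\mathcal J}e_j$ and using Lemma \ref{lem:oned}, we find $\SRW(\pi,\hpi)\ge\sqrt{|\mathcal J|}\,\delta h/10$ for $h\le\delta$. This is the first item. For the second, let $\mu$ be the translate of $\pi$ by $e_\ell$. Coordinate $\ell$ has potential $x^2/8$, so its mean is $0$ under $\pi$ and $(1-h/4)^k$ under $\mu_k$.
\end{proof}

\subsection{Overparameterized regime: $N\ll d$}

When $N<d$, the best strong convexity constant of $V$ is $\alpha=\lambda$. Here $\bar\alpha=0$ is allowed.

\begin{theorem}[{\cite[Theorem 6]{CPW26}}]\label{thm:small}
Let Assumption \ref{ass:ridge} hold, with $N\le d-1$ and $\lambda\asymp\Tr(\Sigma)$. Then, with probability at least $1-2e^{-d}$, for each $0<\eps<1$ there is a step-size $h$ such that $\sqrt\lambda\,\SRW(\mu_k,\pi)\le\eps$ whenever
\[
k\ge\frac{C\sqrt N\,(1+\bar\beta K^2\kappa_\Sigma)}\eps\log\Big(1+\frac{\sqrt\lambda\,W_2(\mu,\hpi)}\eps\Big),
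\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
On the event \eqref{eq:cov} we have $\op G\lesssim K^2d\op\Sigma\le K^2\kappa_\Sigma\Tr(\Sigma)$. By \eqref{eq:hessian}, Assumption \ref{ass:convex} holds with $\alpha=\lambda$ and $\kappa\lesssim1+\bar\beta K^2\kappa_\Sigma$.

Let $H$ be the span of the data, so that $\dim H\le N$. The potential is the sum of a function on $H$ and of $\frac\lambda2|\cdot|^2$ on $H^\perp$, and the noise in \eqref{eq:ULA} is isotropic. Hence $\pi$ and $\hpi$ are product measures on $H\oplus H^\perp$. On $H$, Proposition \ref{prop:w2} bounds the bias in $\sqrt\lambda\,W_2$ by $3h\beta\sqrt N$. On $H^\perp$, Theorem \ref{thm:gauss} with $M=0$ bounds the bias in $\sqrt\lambda\,\SRW$ by $O(h\lambda)$. The product of the two couplings and Minkowski's inequality give \eqref{eq:bias} with $\Gamma\lesssim\sqrt N$. We conclude by \eqref{eq:complexity}.
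\end{proof}

\appendix

\section{Third moments of the data}\label{app:cubes}

\begin{proof}[Proof of Lemma \ref{lem:cubes}]
Fix a unit vector $\theta$ and let $z_i\coloneqq|\ip{a_i}\theta|/(K\op\Sigma^{1/2})$, so that $\E e^{z_i^2}\le2$. With $t\coloneqq2N^{1/3}$,
\[
\Prob\big(\max_iz_i>t\big)\le2Ne^{-4N^{2/3}}\le e^{-3N^{2/3}} .
\]
The truncated variables $y_i\coloneqq z_i^3\mathbf 1_{\{z_i\le t\}}/(2t)$ satisfy $y_i\le z_i^2/2$. From $e^y\le1+ye^y$ and $z^3\le\frac32e^{z^2/2}$ we get $\E e^{y_i}\le1+3/(2t)$. Markov's inequality then gives
\[
\Prob\Big(\sum_iy_i>\frac{15N}{2t}\Big)\le e^{-6N/t}=e^{-3N^{2/3}} .
\]
As $N^{2/3}\ge d$, we have $\sum_iz_i^3\le15N$ outside an event of probability $2e^{-3d}$. Take a union bound over a $\frac12$-net of the unit sphere with at most $5^d\le e^{2d}$ points. The supremum of the seminorm $\theta\mapsto(\sum_i|\ip{a_i}\theta|^3)^{1/3}$ on the sphere is at most twice its maximum on the net, which gives the constant $8\cdot15=120$.
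\end{proof}

\section{Remaining proofs}\label{app:omitted}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
Assume $x^*=0$ and put $q(x)\coloneqq\ip x{\nabla V(x)}$. By \eqref{eq:coco} and $h\beta\le1$,
\[
\alpha|x|^2\le q(x),\qquad|\nabla V(x)|^2\le\beta q(x),\qquad|\Phi(x)|^2\le|x|^2-hq(x).
\]
Stationarity gives $\E|\hX|^2=\E|\Phi(\hX)|^2+2hd$, so $\E q(\hX)\le2d$. This proves the first bound, and also $\E|\hX|^2\le2d/\alpha$. For the fourth moment, stationarity gives
\begin{align*}
\E|\hX|^4&=\E|\Phi(\hX)|^4+4h(d+2)\big(\E|\Phi(\hX)|^2+hd\big)\\
&\le\E\big[|\hX|^2\big(|\hX|^2-hq(\hX)\big)\big]+12hd\,\E|\hX|^2 .
\end{align*}
Hence $\E[|\hX|^2q(\hX)]\le24d^2/\alpha$, which implies the second bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:w2}]
Among all couplings $(X,\hX)$ of $(\pi,\hpi)$, choose one that minimizes $\Lt{X+h\nabla V(X)-\hX}$. We construct a competitor by moving $X$ with the proximal sampler and $\hX$ with \eqref{eq:ULA}.

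Let $Y\coloneqq X+\sqrt h\,\xi$, where $\xi$ is an independent standard Gaussian vector. The law of $X$ given $Y$ is $\rho_Y(x)\propto\exp(-V(x)-|x-Y|^2/2h)$. Denote by $\bar x$ and $\bar g$ the means of $x$ and $\nabla V(x)$ under $\rho_Y$. Integration by parts gives $\bar x+h\bar g=Y$, and therefore
\[
\nabla\log\frac{\rho_Y}{\mathcal N(\bar x,hI)}=\bar g-\nabla V .
\]
This function has norm at most $\beta\sqrt{hd}$ in $L^2(\rho_Y)$, because $\nabla V$ is $\beta$-Lipschitz and $\mathrm{Cov}(\rho_Y)\preceq hI$. By \eqref{eq:T2}, conditionally on $(X,\hX,\xi)$ we can draw $X'\sim\rho_Y$ and $\xi'\sim\mathcal N(0,I)$ with $\Lt{X'-\bar x-\sqrt h\,\xi'}\le h\beta\sqrt{hd}$. The vector
\[
e\coloneqq\big(X'-\bar x-\sqrt h\,\xi'\big)+h\big(\nabla V(X')-\bar g\big)
\]
is then conditionally centered, and $\Lt e^2\le4h^3\beta^2d$.

Set $\hX'\coloneqq\Phi(\hX)+\sqrt h\,(\xi+\xi')$. Then $(X',\hX')$ is again a coupling of $(\pi,\hpi)$, and
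\[
X'+h\nabla V(X')-\hX'=Y+\sqrt h\,\xi'+e-\hX'=Z+e,\qquad Z\coloneqq X-\hX+h\nabla V(\hX).
\]
With $g\coloneqq\nabla V(X)-\nabla V(\hX)$, the minimality of the first coupling reads $\Lt{Z+hg}^2\le\Lt Z^2+\Lt e^2$. Hence $\E\ip gZ\le2h^2\beta^2d$. Let $s^2\coloneqq\E\ip g{X-\hX}$. By \eqref{eq:coco} and Lemma \ref{lem:moments},
\[
s^2\le h\Lt g\Lt{\nabla V(\hX)}+2h^2\beta^2d\le h\beta\sqrt{2d}\;s+2h^2\beta^2d .
\]
It follows that $s\le3h\beta\sqrt d$. Finally, \eqref{eq:coco} gives $\sqrt\alpha\,W_2(\pi,\hpi)\le s$.
\end{proof}

\end{document}
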